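\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nor}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.94\textwidth}#1\end{minipage}}\end{center}}

\title{\large\bf Linear Convergence of the Balanced Augmented Lagrangian Method\\
on Randomly Perturbed Convex Programs with an Arbitrary Constraint Matrix}
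\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The balanced augmented Lagrangian method (ALM) of He and Yuan solves linearly constrained convex programs with parameters that are not restricted by the constraint matrix $A$. Its linear rate, when there is one, still depends on an error bound modulus that can be arbitrarily large. We show that this modulus becomes polynomial after a random perturbation of the linear cost and the right-hand side alone. Let the objective be any closed proper convex function, let $A$ be arbitrary, and let the perturbation be Gaussian of size $\sigma$ in the metric of the method. Outside an event of probability $p$, if the perturbed problem has a saddle point within distance $R$ of the initial iterate in this metric, then an error bound holds along the whole run with modulus $\kappa=1+O(R\sqrt N/(\sigma p))$. Here $N$ is at most the number of primal and dual variables, and the order of $\kappa$ is sharp. The method then reaches distance $\epsilon$ in $O(\kappa^2\log(R/\epsilon))$ iterations, and a restarted version does so in $O(\kappa\log(\kappa R/\epsilon))$ iterations. We also consider linear programs with $n$ variables and any $A$ of full row rank, whose data come from a well-centered interior point with Gaussian noise of order $(\log n)^{-1/2}$. With probability $0.99$, the restarted version without dual regularization identifies the optimal vertex in $O(n\log^3n)$ iterations. The main tool is an error bound for an arbitrary monotone operator with a Gaussian right-hand side.
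\end{abstract}

\section{Introduction}

The augmented Lagrangian method (ALM) of Hestenes \cite{Hes} and Powell \cite{Pow} is the origin of many algorithms for the convex model
\begin{equation}\label{P0}
\min\{\theta(x)\mid Ax=b\ (\text{or}\ \ge b),\ x\in\X\},
\end{equation}
where $\theta:\R^n\to\R\cup\{+\infty\}$ is closed, proper and convex, $\X\subseteq\R^n$ is a closed convex set that meets the domain of $\theta$, $A\in\R^{m\times n}$ and $b\in\R^m$. The primal subproblem of the ALM involves $\theta$ and $A$ together. The primal-dual method of Chambolle and Pock \cite{CP} separates them, at the price of a step size condition involving $\|A^TA\|$. He and Yuan \cite{HY} removed this condition by moving $A$ into the dual subproblem. For equality constraints, their balanced ALM is
\begin{equation}\label{BALM}
\left\{\begin{aligned}
x^{k+1}&=\arg\min\Big\{\theta(x)+\frac r2\Big\|x-x^k-\frac1rA^T\lambda^k\Big\|^2\ \Big|\ x\in\X\Big\},\\
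\lambda^{k+1}&=\lambda^k-H_0^{-1}\big(A(2x^{k+1}-x^k)-b\big),\qquad H_0=\frac1rAA^T+\delta I_m .
\end{aligned}\right.
\end{equation}
It is a proximal point algorithm (PPA) for $w=(x,\lambda)$ in the metric of
\begin{equation}\label{H}
H=\begin{pmatrix}rI_n&A^T\\A&H_0\end{pmatrix},\qquad
\|w\|_H^2=r\Big\|x+\frac1rA^T\lambda\Big\|^2+\delta\|\lambda\|^2 .
\end{equation}
When a saddle point exists, it converges for all $r,\delta>0$ and has an ergodic $O(1/t)$ rate \cite{HY}.

The aim of balancing is that a badly behaved matrix should not slow the method down. The $O(1/t)$ rate supports this at low accuracy, but the difficulty returns at high accuracy. Linear convergence of the PPA and of splitting methods is derived from an error bound
\begin{equation}\label{EB}
\|w-w^*\|_H\le\kappa\,\|w-\tilde w\|_H ,
\end{equation}
where $\tilde w$ is the result of one step from $w$ and $w^*$ is a nearest saddle point; see, e.g., \cite{Rock,YZZ,AHLL,DLY}. For a linear program, $\kappa$ is a constant of Hoffman type. It can be arbitrarily large for fixed $m$ and $n$. Inverting $H_0$ does not prevent this, because $\kappa$ also reflects the angles between the null space of $A$ and the faces of $\X$. For a non-polyhedral problem, \eqref{EB} may fail altogether. In practice, the iteration counts of such methods vary greatly between instances of the same size \cite{XF}.

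Two kinds of results indicate that the bad instances are exceptional. The first kind is qualitative. Strict complementarity and nondegeneracy are generic in semidefinite programming \cite{AHO}, and related properties are generic in semi-algebraic optimization \cite{DIL}. Mignot's theorem \cite{Mig} on the almost everywhere differentiability of monotone operators gives a local error bound for almost every right-hand side. These results estimate neither $\kappa$ nor the neighborhood in which \eqref{EB} holds.

The second kind is quantitative, but it concerns polyhedral problems with a random matrix. Anagnostides and Sandholm \cite{AS} carried out a smoothed analysis, in the sense of Spielman and Teng \cite{ST}, of gradient methods for matrix games with a perturbed payoff matrix. Xiong \cite{Xio} proved that the restarted primal-dual method solves linear programs with a sub-Gaussian matrix and a planted solution in polynomially many iterations with high probability. These two papers are the closest to ours. They say nothing about a prescribed matrix, such as a network matrix or a discretized differential operator.

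Our purpose is to bound $\kappa$ for every $A$, every $\theta$ and every $\X$. We leave $A$ untouched and perturb only the linear cost and the right-hand side, by Gaussian vectors with covariances $\sigma^2rI_n$ and $\sigma^2H_0$. The results are as follows.
\begin{itemize}
\item Fix $R>0$ and $p\in(0,1)$, and let $N=\operatorname{rank}H\le n+m$. With probability at least $1-p$, if the perturbed problem has a saddle point within $H$-distance $R$ of $w^0$, then \eqref{EB} holds along the whole run with
\[
\kappa=1+O\Big(\frac{R\sqrt N}{\sigma p}\Big).
\]
The balanced ALM then converges linearly from the first iteration, with a factor $1-\kappa^{-2}$ for the squared distance. A restarted version, which does not need to know $\kappa$, gains a factor of two every $2\kappa$ iterations (Theorem \ref{thm:main}).
\item The matrix enters this bound only through the metric $H$. For equality constraints with a Slater point, a bounded set $\X$, a Lipschitz objective, small noise and $\delta=0$, the bound is the same for all $A$ of full row rank (Corollary \ref{cor}).
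\item For every $A$ of full row rank, consider the linear program generated by a randomly perturbed, well-centered interior point. For fixed $p$ and $\sigma$ of order $(\log n)^{-1/2}$, the restarted version with $\delta=0$ finds the support of its optimal vertex in $O(n\log^3n)$ iterations (Theorem \ref{thm:lp}). The primal-dual method of \cite{CP} has no iteration bound that is uniform in $A$ on these problems.
\item The order of $\kappa$ is sharp in $R/\sigma$, $N$ and $p$ simultaneously (Proposition \ref{prop:sharp}).
\end{itemize}
To our knowledge, these are the first polynomial smoothed bounds on the linear rate of a splitting method that hold for an arbitrary constraint matrix or for a general convex objective. As in any smoothed analysis, they concern the perturbed problem and give no linear rate for the unperturbed one.

The proofs rest on an error bound for an arbitrary monotone operator with a Gaussian right-hand side (Theorem \ref{thm:mono}), which is a quantitative counterpart of Mignot's theorem. Several ingredients have precedents. Alberti and Ambrosio \cite{AA} bounded the derivative and the minors of a monotone map in terms of its oscillation. Lee, Sidford and Vempala \cite{LSV} used the average Laplacian to show that a Lipschitz convex function is almost linear near a random point. Stein and Str\"omberg \cite{SS} used Hopf's ergodic theorem to obtain maximal inequalities with mild dependence on the dimension. Perturbing costs and right-hand sides to isolate a solution is familiar in discrete optimization \cite{BV}. The new difficulty is that \eqref{EB} must hold in all directions and at all scales, for an operator with a skew part, without an exponential loss in the dimension.

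Section \ref{sec:model} states the model and the algorithms, and Section \ref{sec:conv} contains the convergence analysis. Linear programming is treated in Section \ref{sec:lp} and lower bounds in Section \ref{sec:sharp}. Section \ref{sec:gen} extends the analysis to other methods of PPA type, and Section \ref{sec:concl} concludes.

\section{Model and algorithm}\label{sec:model}

\subsection{Model}

Let $r>0$ and $\delta\ge0$ be such that $H_0$ is positive definite. Thus $A$ is arbitrary if $\delta>0$, and the limiting choice $\delta=0$ is allowed if $A$ has full row rank. For $\sigma>0$, we consider the model
\begin{equation}\label{P}
\min\{\theta(x)+c^Tx\mid Ax=b+\eta\ (\text{or}\ \ge b+\eta),\ x\in\X\},
\end{equation}
where
\begin{equation}\label{noise}
c\sim\Nor(0,\sigma^2rI_n)\quad\text{and}\quad\eta\sim\Nor(0,\sigma^2H_0)\quad\text{are independent.}
\end{equation}
The data $\theta,\X,A,b$ and the initial iterate $w^0$ are fixed before $c$ and $\eta$ are drawn. We put $\Lambda=\R^m$ for equality constraints and $\Lambda=\R^m_+$ for inequality constraints.

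\begin{remark}
For $r=1$ and $\delta=0$, we have $\eta=A\zeta$ with $\zeta\sim\Nor(0,\sigma^2I_n)$. So each cost coefficient receives noise of size $\sigma$, and the constraint set is translated by a vector whose entries have size $\sigma$. This model does not depend on how the constraints are written.
\end{remark}

\subsection{Algorithm}

For $w=(x,\lambda)\in\R^{n+m}$, let $\tilde w=(\tilde x,\tilde\lambda)$ be the result of one step of the balanced ALM for \eqref{P}:
\begin{equation}\label{step}
\left\{\begin{aligned}
\tilde x&=\arg\min\Big\{\theta(x')+c^Tx'+\frac r2\Big\|x'-x-\frac1rA^T\lambda\Big\|^2\ \Big|\ x'\in\X\Big\},\\
\tilde\lambda&=\arg\min\Big\{\frac12\|\lambda'-\lambda\|_{H_0}^2+\big(A(2\tilde x-x)-b-\eta\big)^T\lambda'\ \Big|\ \lambda'\in\Lambda\Big\}.
\end{aligned}\right.
\end{equation}
Both subproblems are strongly convex, and $\tilde w$ is a continuous function of $(w,c,\eta)$.

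\algbox{{\bf Algorithm 1: the balanced ALM \cite{HY}}\smallskip

Let $\alpha\in(0,2)$. Given $w^k$, compute $\tilde w^k$ by \eqref{step} and set
\[
w^{k+1}=w^k-\alpha(w^k-\tilde w^k).
\]}

\algbox{{\bf Algorithm 2: the restarted balanced ALM}\smallskip

Start with $l=0$. Given $w^k$, compute $\tilde w^k$ by \eqref{step}. If $\|w^k-\tilde w^k\|_H\le\frac12\|w^l-\tilde w^l\|_H$, restart by setting $l=k$. Then, with $j=k-l$, set
\[
w^{k+1}=\frac1{j+2}\,w^l+\frac{j+1}{j+2}\,(2\tilde w^k-w^k).
\]}

\begin{remark}
Algorithm 1 with $\alpha=1$ is \eqref{BALM} applied to \eqref{P}. Algorithm 2 is the Halpern iteration \cite{Hal,Lie}, restarted in the manner of \cite{LY}. The two have the same subproblems, and $H_0$ never changes. For equality constraints and $\delta=0$, Algorithm 1 is the Douglas--Rachford method \cite{LM} in the variable $x+A^T\lambda/r$; see \cite{OV,BCLN} for such equivalences.
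\end{remark}

\section{Convergence analysis}\label{sec:conv}

Throughout, $\|\cdot\|$ is the Euclidean norm or the spectral norm, $B(q,\rho)$ is a closed ball, and $\xi$ is a standard Gaussian vector.

\subsection{Variational inequality characterization}

Let
\[
\Omega=\X\times\Lambda,\qquad F(w)=\begin{pmatrix}-A^T\lambda\\Ax-b\end{pmatrix},\qquad g=\begin{pmatrix}c\\-\eta\end{pmatrix}.
\]
The saddle points of the Lagrangian of \eqref{P} are the solutions of the variational inequality (VI)
\begin{equation}\label{VI}
w^*\in\Omega,\qquad\theta(x)-\theta(x^*)+(w-w^*)^T\big(F(w^*)+g\big)\ge0\quad\forall w\in\Omega,
\end{equation}
with $\theta(x^*)$ finite. We denote this set, which may be empty, by $\Omega^*(g)$. The operator $F$ is affine with a skew-symmetric matrix. Adding two instances of \eqref{VI} therefore gives
\begin{equation}\label{mono}
(w-w')^T(g-g')\le0\qquad\text{for all }w\in\Omega^*(g),\ w'\in\Omega^*(g').
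\end{equation}
The next lemma restates \cite[Theorem 3.1]{HY}. It says that $\tilde w$ is an exact saddle point for another perturbation.

\begin{lemma}\label{lem:step}
For every $w$ and $g$, we have
\begin{equation}\label{incl}
\tilde w\in\Omega^*\big(g-H(w-\tilde w)\big).
\end{equation}
\end{lemma}
\begin{proof}
The gradients of the smooth parts of the two subproblems in \eqref{step}, at their minimizers, are
\[
c-A^T\tilde\lambda-\big[r(x-\tilde x)+A^T(\lambda-\tilde\lambda)\big]
\quad\text{and}\quad
A\tilde x-b-\eta-\big[A(x-\tilde x)+H_0(\lambda-\tilde\lambda)\big].
\]
Together they form $F(\tilde w)+g-H(w-\tilde w)$. Adding the two optimality conditions gives \eqref{incl}.
\end{proof}

We write $H=CC^T$, where $C$ has full column rank $N$. Then $\|w\|_H=\|C^Tw\|$. We have $N=n+m$ if $\delta>0$. If $\delta=0$, then $N=n$ and we take $C^T=(\sqrt r\,I_n,\ A^T/\sqrt r)$. The first subproblem in \eqref{step} is a nonexpansive function of $x+A^T\lambda/r$, and it reproduces $x^*$ at a saddle point. Hence \eqref{H} gives
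\begin{equation}\label{primal}
\sqrt r\,\|\tilde x-x^*\|\le\|w-w^*\|_H\qquad\forall w^*\in\Omega^*(g).
\end{equation}

\subsection{Contraction}

Let $w^*\in\Omega^*(g)$. By \eqref{mono} and \eqref{incl}, we have $(\tilde w-w^*)^TH(w-\tilde w)\ge0$. Expanding the square, we obtain
\begin{equation}\label{fejer}
\|w-\alpha(w-\tilde w)-w^*\|_H^2\le\|w-w^*\|_H^2-\alpha(2-\alpha)\|w-\tilde w\|_H^2\qquad\forall\alpha\in[0,2].
\end{equation}
In particular, neither $\|\tilde w-w^*\|_H$ nor $\|w-\tilde w\|_H$ exceeds $\|w-w^*\|_H$. The passage from an error bound to a linear rate is standard, and we record it in the form that we need.

\begin{proposition}\label{prop:rate}
Let $w^*\in\Omega^*(g)$, $\|w^0-w^*\|_H\le R$ and $\kappa\ge1$. Suppose that \eqref{EB} holds for every $w$ with $\|w-w^*\|_H\le R$. Then, for all $k\ge0$,
\begin{align}
\|w^k-w^*\|_H&\le R\Big(1-\frac{\alpha(2-\alpha)}{\kappa^2}\Big)^{k/2}&&\text{for Algorithm 1},\label{rate1}\\
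\|w^k-w^*\|_H&\le\kappa R\,2^{-\lfloor k/(2\kappa)\rfloor}&&\text{for Algorithm 2}.\label{rate2}
\end{align}
\end{proposition}
\begin{proof}
The bound \eqref{rate1} follows from \eqref{fejer} and \eqref{EB} by induction.

For Algorithm 2, \eqref{fejer} with $\alpha=2$ and induction show that $\|w^k-w^*\|_H\le\|w^l-w^*\|_H\le R$ for all $k\ge l$, where $l$ is any restart index. Applying \eqref{mono} and \eqref{incl} to two points gives
\[
(\tilde w-\tilde w')^TH\big((w-\tilde w)-(w'-\tilde w')\big)\ge0 .
\]
So $C^Tw\mapsto C^T(2\tilde w-w)$ is a well-defined nonexpansive map $T$ on $\R^N$, and it fixes $z^*=C^Tw^*$. Lieder's theorem \cite{Lie} states that the iteration $z^{j+1}=\frac1{j+2}z^0+\frac{j+1}{j+2}Tz^j$ satisfies $\frac12\|z^j-Tz^j\|\le\|z^0-z^*\|/(j+1)$. Hence, up to the next restart,
\[
\|w^{l+j}-\tilde w^{l+j}\|_H\le\frac{\|w^l-w^*\|_H}{j+1}\le\frac{\kappa}{j+1}\|w^l-\tilde w^l\|_H .
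\]
The next restart thus occurs after at most $2\kappa$ iterations. At the $i$-th restart, the residual is at most $2^{-i}R$, and the distance to $w^*$ is at most $2^{-i}\kappa R$ by \eqref{EB}. This proves \eqref{rate2}.
\end{proof}

\subsection{An error bound for monotone operators}

This subsection is independent of the algorithm. For a compact convex set $K\subset\R^N$ of diameter $D>0$, we define its Gaussian width and a logarithmic factor by
\[
\omega=\omega(K)=\E\max_{z\in K}z^T\xi,\qquad
\ell=\ell(K)=1+\log_2\frac{D\sqrt N}{\omega}.
\]
Both are invariant under translations. Since $K$ contains a segment of length $D$ and lies in a ball of radius $D$, we have
\begin{equation}\label{width}
D/\sqrt{2\pi}\le\omega\le D\sqrt N,\qquad\ell\ge1 .
\end{equation}

Let $M:\R^N\to K$ be monotone and Lipschitz continuous. Its Jacobian $J$ exists almost everywhere. We write $J=S+Z$, with $S$ symmetric positive semidefinite and $Z$ skew-symmetric, and we define the bounded function
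\begin{equation}\label{f}
f=\tr J+\|Z\|\ \ge\ \|J\| .
\end{equation}
None of the estimates below involves the Lipschitz constant of $M$. The first one bounds the mean of $f$.

\begin{lemma}\label{lem:mean}
For all $a\in\R^N$ and $t>0$, we have $\E f(a+t\xi)\le7\omega/t$.
\end{lemma}
\begin{proof}
Replacing $M$ by $M(a+t\,\cdot)$ and translating $K$, we may assume that $a=0$, $t=1$ and $0\in K$. Let $h_K(q)=\max_{z\in K}z^Tq$. Gaussian integration by parts gives
\[
\E\tr J(\xi)=\E\,M(\xi)^T\xi\le\omega .
\]

For the skew part, let $\tau=1/(3\omega)$. The map $q\mapsto q+\tau M(q)$ is Lipschitz continuous, and it is injective by monotonicity. Let $\phi$ be the standard Gaussian density. The area formula \cite[Chapter 3]{EG} gives
\[
\int\phi\big(q+\tau M(q)\big)\det\big(I+\tau J(q)\big)\,dq\le1 .
\]
We have $\phi(q+\tau M(q))\ge\phi(q)e^{-Y(q)}$ with $Y(q)=\tau h_K(q)+\tau^2D^2/2$. Hence
\begin{equation}\label{det}
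\E\big[\det(I+\tau J(\xi))\,e^{-Y(\xi)}\big]\le1 .
\end{equation}
For $u\ge0$, the matrix $I+uS+\tau Z$ and its inverse have positive definite symmetric parts. Thus its determinant is positive, and
\[
\frac{d}{du}\ln\det(I+uS+\tau Z)=\tr\big((I+uS+\tau Z)^{-1}S\big)\ge0 .
\]
The nonzero eigenvalues of $Z$ come in conjugate imaginary pairs. It follows that
\[
\det(I+\tau J)\ge\det(I+\tau Z)\ge1+\tau^2\|Z\|^2 .
\]
By \eqref{det} and the Cauchy--Schwarz inequality, $\tau\,\E\|Z(\xi)\|\le(\E e^{Y(\xi)})^{1/2}$. The function $h_K$ is $D$-Lipschitz, so Gaussian concentration \cite[Theorem 5.5]{BLM} gives $\E e^{\tau h_K(\xi)}\le e^{\tau\omega+\tau^2D^2/2}$. With \eqref{width}, we get
\[
\E e^{Y(\xi)}\le e^{\tau\omega+\tau^2D^2}\le e^{1/3+2\pi/9}<4 .
\]
Therefore $\E\|Z(\xi)\|\le6\omega$, and the lemma follows.
\end{proof}

We write $\osc(q,\rho)$ for the diameter of $M(B(q,\rho))$. The second estimate controls $M$ at \emph{every} point of a ball by one Gaussian average of $f$, with a constant that does not depend on $N$.

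\begin{lemma}\label{lem:osc}
For all $a\in\R^N$ and $t>0$, we have $\osc(a,t/2)\le18\,t\,\E f(a+t\xi)$.
\end{lemma}
\begin{proof}
Again we may assume that $a=0$ and $t=1$. Let $\bar M=\E M(\xi)$ and $V(\xi)=M(\xi)-\bar M$. Fix $h$ with $\|h\|\le1/2$ and put $u=M(h)-\bar M$. It suffices to prove that $\|u\|\le9\,\E f(\xi)$, and we may assume that $u\ne0$.

Let $e=u/\|u\|$. Write $\xi=ye+\xi'$, where $y=e^T\xi$ is a standard Gaussian variable independent of $\xi'$. Monotonicity gives $(V(\xi)-u)^T(\xi-h)\ge0$. We multiply this by $\mathbf 1_{y>0}$ and take expectations:
\begin{equation}\label{key}
\Big(\frac1{\sqrt{2\pi}}-\frac14\Big)\|u\|\le\E\big[\mathbf 1_{y>0}\,u^T(\xi-h)\big]
\le\E\big[\mathbf 1_{y>0}V^T\xi\big]-\E\big[\mathbf 1_{y>0}V^Th\big].
\end{equation}

We first bound $\E[\mathbf 1_{y>0}V^T\xi]$. Integration by parts in $\xi'$ and $S\succeq0$ give
\[
\E\big[\mathbf 1_{y>0}V^T\xi'\big]=\E\big[\mathbf 1_{y>0}(\tr J-e^TJe)\big]\le\E(\tr J-e^TJe).
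\]
The function $\psi(y)=\E[V^Te\mid y]$ has mean zero and is nondecreasing, with $\psi'(y)=\E[e^TJe\mid y]$. Since $\min(y,0)$ is also nondecreasing, its covariance with $\psi(y)$ is nonnegative. Thus
\[
\E\big[\mathbf 1_{y>0}\,y\,V^Te\big]=\E[\max(y,0)\psi(y)]\le\E[y\psi(y)]=\E\,e^TJe .
\]
Adding the last two estimates gives $\E[\mathbf 1_{y>0}V^T\xi]\le\E\tr J\le\E f$.

For the other term, let $\chi(y)=\E[V^Th\mid y]$. It has mean zero and derivative $\E[h^TJe\mid y]$. Hence
\[
\E\big[\mathbf 1_{y>0}V^Th\big]=\int_{\R}\chi'(v)\Cov(\mathbf 1_{y>0},\mathbf 1_{y>v})\,dv .
\]
The covariance equals $\frac12\Prob(y>|v|)\le\frac14e^{-v^2/2}$, which is at most $2/3$ times the density of $y$ at $v$. By \eqref{f}, the integral is at most $\frac23\|h\|\,\E\|J\|\le\frac13\E f$ in absolute value.

Now \eqref{key} gives $(1/\sqrt{2\pi}-1/4)\|u\|\le\frac43\E f$, and so $\|u\|\le9\,\E f$.
\end{proof}

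A union bound cannot handle infinitely many scales. For the small scales we use the Ornstein--Uhlenbeck semigroup and its maximal function,
\[
U_\tau f(q)=\E f\big(e^{-\tau}q+\sqrt{1-e^{-2\tau}}\,\xi\big),\qquad
f^*(q)=\sup_{T>0}\frac1T\int_0^TU_\tau f(q)\,d\tau .
\]
Hopf's maximal ergodic theorem \cite[Section 1.6]{Kre} states that a Markov operator $U$ with an invariant probability measure $\gamma$ satisfies
\[
\gamma\Big\{\sup_{k\ge1}\frac1k\sum_{i<k}U^if>v\Big\}\le\frac1v\int f\,d\gamma\qquad\text{for } f\ge0,\ v>0 .
\]
We apply it to $U_\tau$ and the standard Gaussian measure, and let $\tau\downarrow0$. The Riemann sums converge for every $q$, because $U_\tau f(q)$ is bounded and continuous in $\tau>0$. By Fatou's lemma,
\begin{equation}\label{hopf}
\Prob\big(f^*(\xi)>v\big)\le\E f(\xi)/v\qquad\forall v>0 .
\end{equation}

\begin{lemma}\label{lem:all}
Let $q\sim\Nor(\bar q,\sigma^2I_N)$ and $p\in(0,1)$, and put
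\begin{equation}\label{kK}
\kappa_K=10^4\,\frac{\ell(K)\,\omega(K)}{\sigma p}.
\end{equation}
With probability at least $1-p$, we have $\osc(q,\rho)\le\kappa_K\,\rho$ for all $\rho>0$.
\end{lemma}
\begin{proof}
By scaling, we may assume that $\bar q=0$ and $\sigma=1$. Define
\[
\rho_j=\frac{2^jp}{100\sqrt N},\qquad
j_0=\Big\lceil\log_2\frac{100D\sqrt N}{\omega}\Big\rceil\le8\ell,\qquad
f_j(q)=\E_\xi f(q+2\rho_j\xi).
\]
By Lemma \ref{lem:mean}, the means of $f(q)$ and of each $f_j(q)$ are at most $7\omega$. By Markov's inequality and \eqref{hopf}, the three inequalities
\begin{equation}\label{events}
\|q\|\le\frac{4\sqrt N}p,\qquad f^*(q)\le\frac{28\,\omega}p,\qquad\sum_{j=1}^{j_0}f_j(q)\le\frac{14j_0\omega}p
\end{equation}
fail with probabilities at most $p/4$, $p/4$ and $p/2$. Suppose that all three hold. We distinguish three ranges of $\rho$.

First, let $\rho\le\rho_0$. For $\tau\in[16\rho^2,32\rho^2]$, put $a=e^{-\tau}q$ and $t=\sqrt{1-e^{-2\tau}}$. Then $4\rho\le\sqrt\tau\le t\le8\rho$, and
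\[
\|q-a\|\le\tau\|q\|\le\sqrt\tau\cdot\sqrt{32}\,\rho_0\cdot\frac{4\sqrt N}p\le\frac t4 .
\]
Thus $B(q,\rho)\subseteq B(a,t/2)$, and Lemma \ref{lem:osc} gives $\osc(q,\rho)\le144\rho\,U_\tau f(q)$. Averaging over $\tau\in[16\rho^2,32\rho^2]$, we get
\[
\osc(q,\rho)\le288\rho f^*(q)\le8064\,\omega\rho/p .
\]

Second, let $\rho_{j-1}<\rho\le\rho_j$ with $1\le j\le j_0$. Lemma \ref{lem:osc} with $a=q$ and $t=2\rho_j$ gives
\[
\osc(q,\rho)\le36\rho_jf_j(q)\le72\rho\cdot14j_0\omega/p\le8064\,\ell\omega\rho/p .
\]

Third, let $\rho>\rho_{j_0}$. Since $\rho_{j_0}\ge pD/\omega$, we have $\osc(q,\rho)\le D\le\omega\rho/p$.
\end{proof}

We can now remove all regularity assumptions.

\begin{theorem}\label{thm:mono}
Let $\G:\R^N\rightrightarrows\R^N$ be monotone, let $K\subset\R^N$ be a compact convex set with more than one point, and let $q\sim\Nor(\bar q,\sigma^2I_N)$. For $p\in(0,1)$, let $\kappa_K$ be given by \eqref{kK}. On an event of probability at least $1-p$, we have
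\begin{equation}\label{monoEB}
\|z-z^*\|\le\kappa_K\|v-q\|\qquad\text{for all }z,z^*\in K\text{ and }v\in\G(z)\text{ with }q\in\G(z^*).
\end{equation}
If $K$ is a ball of radius $\rho$, then $\kappa_K\le3\cdot10^4\rho\sqrt N/(\sigma p)$.
\end{theorem}
\begin{proof}
We may assume that the domain of $\G$ meets $K$. By the Debrunner--Flor extension theorem, the restriction of $\G$ to $K$ has a maximal monotone extension $\bar\G$ whose domain lies in $K$. By Minty's theorem, for $\epsilon>0$ the map $M_\epsilon=(\bar\G+\epsilon I)^{-1}:\R^N\to K$ is everywhere defined, monotone and Lipschitz continuous. Both results can be found in \cite[Chapter 21]{BC}. Moreover,
\[
M_\epsilon(v+\epsilon z)=z\qquad\text{whenever }z\in K\text{ and }v\in\G(z).
\]
Let $\mathcal B_\epsilon$ be the open set of those $q$ for which the conclusion of Lemma \ref{lem:all} fails for $M_\epsilon$. It has probability at most $p$.

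Suppose that \eqref{monoEB} fails at $q$ for some $z,z^*,v$. Choose $\rho$ with $\|v-q\|<\rho<\|z-z^*\|/\kappa_K$. For all small $\epsilon$, the points $v+\epsilon z$ and $q+\epsilon z^*$ lie in $B(q,\rho)$, and their images under $M_\epsilon$ are $z$ and $z^*$. Hence $q\in\liminf_{i\to\infty}\mathcal B_{1/i}$. This set has probability at most $p$ by Fatou's lemma.

For a ball of radius $\rho$, we have $\omega=\rho\,\E\|\xi\|$ and $\sqrt{2N/\pi}\le\E\|\xi\|\le\sqrt N$. Thus $\omega\le\rho\sqrt N$ and $\ell\le3$.
\end{proof}

\subsection{Convergence rate}

We return to the model \eqref{P}. The covariance of $g$ is $\sigma^2\diag(rI_n,H_0)$, and
\[
\diag(rI_n,H_0)-\frac12H=\frac12\begin{pmatrix}rI_n&-A^T\\-A&H_0\end{pmatrix}\succeq0 .
\]
So we may write
\begin{equation}\label{split}
g=g_0-Cq,\qquad q\sim\Nor\big(0,\tfrac12\sigma^2I_N\big),
\end{equation}
with a Gaussian vector $g_0$ that is independent of $q$.

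\begin{lemma}\label{lem:transfer}
Let $K$, $p$ and $\kappa_K$ be as in Theorem \ref{thm:mono}. With probability at least $1-p$, we have
\begin{equation}\label{EBK}
\|w-w^*\|_H\le\big(1+\sqrt2\,\kappa_K\big)\|w-\tilde w\|_H
\end{equation}
for all $w^*\in\Omega^*(g)$ and $w\in\R^{n+m}$ such that $C^Tw^*\in K$ and $C^T\tilde w\in K$.
\end{lemma}
\begin{proof}
The triples $(g,w^*,w)$ that satisfy the hypotheses and violate \eqref{EBK} form the intersection of a closed set and an open set. Its projection onto $g$ is $\sigma$-compact, hence measurable. We may therefore condition on $g_0$ in \eqref{split}. Define
\[
\G(z)=\{v\in\R^N\mid z=C^Tw\ \text{for some}\ w\in\Omega^*(g_0-Cv)\}.
\]
This operator is monotone by \eqref{mono}. If $w^*\in\Omega^*(g)$, then $q\in\G(C^Tw^*)$. By Lemma \ref{lem:step},
\[
q+C^T(w-\tilde w)\in\G(C^T\tilde w).
\]
Theorem \ref{thm:mono}, with $\sigma/\sqrt2$ in place of $\sigma$, now gives $\|\tilde w-w^*\|_H\le\sqrt2\,\kappa_K\|w-\tilde w\|_H$ with conditional probability at least $1-p$. The triangle inequality yields \eqref{EBK}.
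\end{proof}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\theta,\X,A,b$ be as in \eqref{P0}, let $r>0$ and $\delta\ge0$ with $H_0\succ0$, and let $c,\eta$ satisfy \eqref{noise}. Fix $w^0$, $R>0$ and $p\in(0,1)$, and put
\begin{equation}\label{kappa}
\kappa=1+10^5\,\frac{R\sqrt N}{\sigma p},\qquad N=\operatorname{rank}H .
\end{equation}
With probability at least $1-p$, the following holds for every saddle point $w^*$ of \eqref{P} with $\|w^0-w^*\|_H\le R$. The error bound \eqref{EB} is valid for all $w$ with $\|w-w^*\|_H\le R$, and Algorithms 1 and 2 satisfy \eqref{rate1} and \eqref{rate2} for all $k\ge0$. In particular, for $0<\epsilon<R$, we have $\|w^k-w^*\|_H\le\epsilon$ as soon as
\[
k\ge\frac{2\kappa^2}{\alpha(2-\alpha)}\ln\frac R\epsilon\quad\text{for Algorithm 1},\qquad
k\ge2\kappa\Big\lceil\log_2\frac{\kappa R}\epsilon\Big\rceil\quad\text{for Algorithm 2}.
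\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:transfer} with $K=B(C^Tw^0,2R)$, for which $1+\sqrt2\,\kappa_K\le\kappa$. If $\|w^0-w^*\|_H\le R$ and $\|w-w^*\|_H\le R$, then $\|\tilde w-w^*\|_H\le R$ by \eqref{fejer}. So both $C^Tw^*$ and $C^T\tilde w$ lie in $K$, and \eqref{EB} holds. The remaining assertions follow from Proposition \ref{prop:rate}.
\end{proof}

By \eqref{primal}, the same bounds apply to $\sqrt r\,\|\tilde x^k-x^*\|$. The algorithms use none of $R$, $\sigma$ and $p$. We have not tried to optimize the absolute constants.

For $\delta=0$, the distance $\|w^0-w^*\|_H$ involves the multipliers only through $A^T\lambda$. It can therefore be bounded without any information on $A$.

\begin{corollary}\label{cor}
Consider equality constraints with $A$ of full row rank, $r=1$ and $\delta=0$. Suppose that $A\bar x=b$, that $B(\bar x,\rho_1)\subseteq\X\subseteq B(\bar x,\rho_2)$ with $\rho_1>0$, and that $\theta$ is finite and $L$-Lipschitz on $\X$. Let $w^0=(\bar x,0)$ and $\sigma\le\frac12\rho_1\sqrt{p/n}$. With probability at least $1-3p$, the model \eqref{P} has a saddle point, and the conclusions of Theorem \ref{thm:main} hold for it with $N=n$ and $R=3\rho_2+4L\rho_2/\rho_1$.
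\end{corollary}
\begin{proof}
Write $\eta=A\zeta$ with $\zeta\sim\Nor(0,\sigma^2I_n)$. By Markov's inequality, $\|\zeta\|\le\rho_1/2$ and $\|c\|\le\rho_1/2$ with probability at least $1-2p$. Then $\bar x+\zeta$ is feasible and interior to the compact set $\X$, so a saddle point $w^*$ exists. For a unit vector $u$, take $x=\bar x+\zeta+\frac12\rho_1u\in\X$ and $\lambda=\lambda^*$ in \eqref{VI}. This gives
\[
\tfrac12\rho_1\,u^TA^T\lambda^*\le\theta(x)-\theta(x^*)+c^T(x-x^*)\le2\rho_2\big(L+\tfrac12\rho_1\big).
\]
Hence $\|w^0-w^*\|_H\le\|\bar x-x^*\|+\|A^T\lambda^*\|\le R$, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Linear programming with an arbitrary matrix}\label{sec:lp}

For linear programs, the solutions are naturally confined to an $\ell_1$-ball. Its Gaussian width is much smaller than that of the enclosing Euclidean ball. We use this to obtain an almost linear iteration bound.

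\subsection{Model}

Let $A\in\R^{m\times n}$ be any matrix of full row rank, and fix $\bar x,\bar s\in[1,2]^n$. Let $\zeta,\zeta'$ be independent standard Gaussian vectors, and consider
\begin{equation}\label{LP}
\min\{(s^\circ)^Tx\mid Ax=Ax^\circ,\ x\ge0\},\qquad x^\circ=\bar x+\sigma\zeta,\quad s^\circ=\bar s+\sigma\zeta' .
\end{equation}
With $r=1$ and $\delta=0$, this is the model \eqref{P}--\eqref{noise} for $\theta(x)=\bar s^Tx$, $\X=\R^n_+$ and $b=A\bar x$. We have $C^Tw=x+A^T\lambda$, and the primal step is
\begin{equation}\label{LPstep}
\tilde x=\max(C^Tw-s^\circ,0).
\end{equation}

\subsection{Convergence results}

\begin{theorem}\label{thm:lp}
Let $p\in(0,1)$ and $0<\sigma\le(32\ln(12n/p))^{-1/2}$. Apply the algorithms to \eqref{LP} with $r=1$, $\delta=0$ and $w^0=0$. There is an absolute constant $c_0$ such that the following holds with probability at least $1-p$, where
\[
R=15n,\qquad\kappa=c_0\,\frac{n\ln^{3/2}(2n)}{\sigma p}.
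\]
The problem \eqref{LP} has a unique solution $x^*$, and the rates \eqref{rate1} and \eqref{rate2} hold. Moreover, $\tilde x^k$ has the same support as $x^*$ from some iteration on, which is $O(\kappa^2\log\kappa)$ for Algorithm 1 with $\alpha=1$ and $O(\kappa\log\kappa)$ for Algorithm 2.
\end{theorem}
\begin{proof}
We exclude three events of probability at most $p/3$ each.

First, the entries of $\sigma\zeta$ and $\sigma\zeta'$ are all at most $1/4$ in absolute value, except with probability $4ne^{-1/(32\sigma^2)}\le p/3$. Let $\|h\|\le1/4$. Then $\Omega^*(g-Ch)$ is the set of saddle points of \eqref{LP} with $(x^\circ,s^\circ)$ replaced by
\[
x'=x^\circ+h,\qquad s'=s^\circ-h .
\]
All entries of $x'$ and $s'$ lie in $[1/2,5/2]$. So this program and its dual are feasible, and a saddle point exists. Let $(x,\lambda)$ be any saddle point and put $s=s'-A^T\lambda$. Then $x,s\ge0$ and $x^Ts=0$. Also $(x-x')^T(s-s')=0$, because $A(x-x')=0$. Hence
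\[
\tfrac12(\|x\|_1+\|s\|_1)\le x^Ts'+s^Tx'=(x')^Ts'\le\tfrac{25}4n .
\]
It follows that $x+A^T\lambda=x-s+s'$ belongs to $K=\{z\mid\|z\|_1\le15n\}$. Taking $h=0$ shows that $\Omega^*(g)$ is nonempty, and that each $w^*\in\Omega^*(g)$ satisfies $C^Tw^*\in K$ and $\|w^0-w^*\|_H\le R$.

Second, apply Lemma \ref{lem:transfer} to this $K$, with $p/3$ in place of $p$. We have
\[
\omega(K)=15n\,\E\|\xi\|_\infty,\qquad\sqrt{2/\pi}\le\E\|\xi\|_\infty\le\sqrt{2\ln(2n)},\qquad\ell(K)=O(\ln(2n)).
\]
Thus $\max\{60n,\,1+\sqrt2\,\kappa_K\}\le\kappa$ for a suitable $c_0$. Let $\|w-w^*\|_H\le R$ and $h=C^T(w-\tilde w)$. If $\|h\|\le1/4$, then $C^T\tilde w\in K$ by Lemma \ref{lem:step} and the first part, and \eqref{EBK} applies. If $\|h\|>1/4$, then $\|w-w^*\|_H\le60n\|h\|$. So \eqref{EB} holds in both cases, and Proposition \ref{prop:rate} gives the rates. Applying \eqref{EBK} with $w$ equal to another saddle point shows that $z^*=C^Tw^*$ is unique. By \eqref{LPstep}, so is $x^*$.

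Third, we bound the entries of $z^*-s^\circ$ away from zero. Let $\epsilon=p\sigma/(4n)$ and fix an index $i$. Condition on $g_0$ and on all entries of $q$ in \eqref{split} except $q_i$. Then $s_i^\circ=\text{const}-q_i$. By \eqref{mono}, $z_i^*$ is nondecreasing in $q_i$ wherever saddle points exist. So $z_i^*-s_i^\circ$ increases at least as fast as $q_i$. The values of $q_i$ for which some saddle point has $|z_i^*-s_i^\circ|\le\epsilon$ therefore lie in an interval of length $2\epsilon$. The density of $q_i$ is at most $1/(\sigma\sqrt\pi)$. Hence
\[
\min_i|z_i^*-s_i^\circ|>\epsilon
\]
except with probability $2n\epsilon/(\sigma\sqrt\pi)\le p/3$.

By \eqref{LPstep}, the supports of $\tilde x^k$ and $x^*$ now agree whenever $\|w^k-w^*\|_H\le\epsilon$. Since $R/\epsilon=O(\kappa^2)$, the iteration bounds follow from \eqref{rate1} and \eqref{rate2}.
\end{proof}

For fixed $p$ and $\sigma$ of order $(\log n)^{-1/2}$, Algorithm 2 thus needs $O(n\log^3n)$ iterations and one factorization of $AA^T$. The unique solution is a vertex, so it is recovered exactly from its support by solving one linear system. For orientation, the bound in \cite{Xio} for identifying the optimal basis is of order $n^{2.5}m^{0.5}$ up to logarithmic factors. That bound concerns a different algorithm and a different distribution, so neither result contains the other.

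\subsection{Comparison with the primal-dual method}

The balanced dual step is essential in Theorem \ref{thm:lp}. Take $m=n=2$ and $A=\diag(1,\tau)$ with $0<\tau\le1$, and suppose that $x^\circ,s^\circ>0$. Then $x^*=x^\circ$. The primal-dual method \cite{CP} replaces $H_0$ by $sI_m$, where $rs\ge\|A^TA\|=1$. Starting from zero, its second components satisfy
\[
x_2^{k+1}=\max\Big(x_2^k+\frac{\tau\lambda_2^k-s_2^\circ}r,\,0\Big),\qquad
\tau\lambda_2^{k+1}=\tau\lambda_2^k+\frac{\tau^2}s\big(x_2^\circ+x_2^k-2x_2^{k+1}\big).
\]
As long as the previous values of $x_2$ lie in $[0,x_2^\circ]$, induction gives $\tau\lambda_2^k\le2k\tau^2x_2^\circ/s$ and $x_2^k\le k^2\tau^2x_2^\circ$. Hence $x_2^k\le x_2^*/4$ for all $k\le1/(2\tau)$, whatever the admissible values of $r$ and $s$. The number of iterations is unbounded as $\tau\to0$. For the balanced ALM with $\delta=0$, the sequence $(x^k,A^T\lambda^k)$ does not depend on $\tau$.

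\section{Sharpness of the estimates}\label{sec:sharp}

In this section we take $r=1$, $\delta=0$, $\theta=0$, $b=0$ and $w^0=0$, with one equality constraint. The first example shows that the order of \eqref{kappa} cannot be improved. It also shows that the bound for Algorithm 2 is attained up to its logarithmic factor.

\begin{proposition}\label{prop:sharp}
Let $n\ge2$, $p\in(0,1)$, $a\ge\sigma$ and $R=a\sqrt{2(n-1)}$. Let $\X=[-a,a]^{n-1}\times\R$ and $A=(0,\dots,0,1)$. With probability at least $p/6$, the model \eqref{P} has a saddle point $w^*$ with $\|w^0-w^*\|_H\le R$ and the following properties.
\begin{enumerate}
\item[(i)] If \eqref{EB} holds whenever $\|w-w^*\|_H\le R$, then $\kappa\ge R\sqrt n/(2\sigma p)$.
\item[(ii)] For both algorithms, $\|w^k-w^*\|_H\ge R/(3\sqrt n)$ for all $k\le R\sqrt n/(8\sigma p)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Almost surely, the saddle point is given by $x_i^*=-a\operatorname{sign}(c_i)$ for $i<n$, $x_n^*=\eta$ and $\lambda^*=c_n$. With probability greater than $1/2$, we have $|\eta+c_n|\le a$, and then $\|w^*\|_H\le R$. Independently, with probability at least $1-e^{-0.48p}\ge p/3$, some index $i<n$ satisfies $|c_i|\le\sigma p/(n-1)$. For this index,
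\[
\frac a{|c_i|}\ge\frac{a(n-1)}{\sigma p}\ge\frac{R\sqrt n}{2\sigma p},
\]
and $\tilde x_i$ is the projection of $x_i-c_i$ onto $[-a,a]$.

For (i), let $w$ be obtained from $w^*$ by setting $x_i=0$. Then $\|w-w^*\|_H=a$ and $\|w-\tilde w\|_H=|c_i|$.

For (ii), note that $|\tilde x_i-x_i|\le|c_i|$ whenever $|x_i|\le a$. By induction, both algorithms satisfy $|x_i^k|\le2k|c_i|\le a/2$ for $k\le a/(4|c_i|)$. For these $k$, we have $\|w^k-w^*\|_H\ge a/2\ge R/(3\sqrt n)$.
\end{proof}

The second example shows that, without restarts, the square of $R/\sigma$ is necessary.

\begin{proposition}
Let $\X=\R\times\{0\}$, $A=(\sin\varphi,\cos\varphi)$ with $0<\varphi\le\pi/4$, and $R=4\sigma/\sin\varphi$. With probability at least $0.9$, the saddle point satisfies $\|w^0-w^*\|_H\le R$, and Algorithm 1 with $\alpha=1$ needs at least $(R/4\sigma)^2\ln(1/\epsilon)$ iterations to multiply this distance by $\epsilon\in(0,1)$.
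\end{proposition}
\begin{proof}
We have $x^*=(\eta/\sin\varphi,0)$ and $\lambda^*=c_1/\sin\varphi$. So $\|w^*\|_H\le R$ if $|\eta|,|c_1|\le2\sigma$, which has probability greater than $0.9$. A direct computation from \eqref{step} gives
\[
C^T(w^{k+1}-w^*)=\cos\varphi\begin{pmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{pmatrix}C^T(w^k-w^*).
\]
Thus each iteration multiplies the distance by $\cos\varphi$, and $-\ln\cos\varphi\le\sin^2\varphi=(4\sigma/R)^2$.
\end{proof}

These lower bounds concern the two algorithms with the stated parameters, not all possible methods. We do not claim that the powers of $N$ and $p$ in the bound for Algorithm 1 are optimal.

\section{More generalized versions}\label{sec:gen}

The proof of Theorem \ref{thm:main} uses the subproblems \eqref{step} only through the inclusion \eqref{incl} and continuity. It therefore covers other methods with a PPA interpretation.

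\begin{theorem}\label{thm:gen}
Let $H=\left(\begin{smallmatrix}P&B^T\\B&Q\end{smallmatrix}\right)\ne0$ be symmetric and positive semidefinite, and let $(w,g)\mapsto\tilde w$ be a continuous map that satisfies \eqref{incl}. Let $c\sim\Nor(0,\sigma^2P)$ and $\eta\sim\Nor(0,\sigma^2Q)$ be independent. Then the conclusions of Theorem \ref{thm:main} hold, with $N=\operatorname{rank}H$, for Algorithms 1 and 2 built on this map.
\end{theorem}
\begin{proof}
The matrix $\diag(P,Q)-\frac12H$ is congruent to $\frac12H$, so \eqref{split} remains valid. The proofs of Proposition \ref{prop:rate}, Lemma \ref{lem:transfer} and Theorem \ref{thm:main} then apply unchanged.
\end{proof}

We give three examples.
\begin{itemize}
\item The splitting version of the balanced ALM for separable problems \cite[Section 4]{HY} has $P=\diag(r_iI_{n_i})$, $B=A$ and $Q=\sum_ir_i^{-1}A_iA_i^T+\delta I_m$.
\item The primal-dual method has $P=rI_n$, $B=A$ and $Q=sI_m$ with $rs\ge\|A^TA\|$; see \cite{HY12}. Here the noise in $b$ must have size $\sigma\sqrt s$ in every direction, and $R$ depends on $\sqrt s\,\|\lambda^0-\lambda^*\|$. This is why the resulting bound is not uniform in $A$.
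\item Consider the alternating direction method of multipliers with penalty $r$ for a two-block separable problem with constraint $A_1x_1+A_2x_2=b$, where $A_1$ and $A_2$ have full column rank. When its steps are listed in the order $x_1,\lambda,x_2$, it has $P=\diag(0,rA_2^TA_2)$, $B=(0,-A_2)$ and $Q=I_m/r$; see \cite{CGHY}. In this case $N=m$.
\end{itemize}

\section{Conclusions}\label{sec:concl}

Balancing removes the constraint matrix from the step size condition of the ALM. We have shown that it also removes the matrix from the linear rate, in the smoothed sense. After a Gaussian perturbation of the cost and the right-hand side in the metric of the method, the error bound modulus is, with probability at least $1-p$, of order at most $1+R\sqrt N/(\sigma p)$ whenever a saddle point lies within distance $R$. This holds for every convex objective and every matrix, and the order is sharp. The argument needs only monotonicity, so it applies to other methods of PPA type, each with its own metric and noise model. Two questions remain open here: the optimal dependence on $N$ and $p$ without restarts, and the effect of perturbations that preserve the sparsity of the cost and the right-hand side.

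\end{document}
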